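\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Exact long-time categorization dynamics in fully connected
networks of continuous neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The zero-temperature asynchronous dynamics of a fully connected network of $N$
continuous neurons, trained by a Hebbian rule on a fixed number of examples of
each of $\alpha N$ concepts, is analyzed rigorously, with $N\to\infty$ taken
before the long-time limit. The initial state may be any state that is
insensitive to single sites and to single competing concepts. When the inverse
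gain exceeds the bare crosstalk, there is an explicit level $\kappa_*<1$ of the
normalized overlap with a concept above which the overlaps and activities that
the dynamics can sustain are exactly those given by the replica-symmetric
equations. Neither convergence nor local stability is assumed, and the load need
not be small. For piecewise linear neurons, basins of attraction are obtained.
For these neurons at small load, the replica-symmetric critical threshold is
shown to be the exact dynamical one: across it, the sustainable normalized
overlap drops from at least ${\rm const}/\sqrt{\ln(1/\alpha)}$ to
$O(\alpha^{1/4})$.
\end{abstract}

\maketitle

\section{Introduction}

Attractor networks whose neurons have many states, or a continuum of them, can do
more than store patterns. If the synapses are built from corrupted examples of
many concepts, states aligned with the concepts may become attractors although no
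concept was ever presented. This ability is known as categorization \cite{F90}.
Erichsen, Theumann and Dominguez \cite{ETD} observed that its dynamics had been
solved for extremely dilute networks, and asked what happens with full
connectivity. They answered with an equilibrium calculation in the
replica-symmetric (RS) approximation. One feature of their results stands out.
For continuous neurons, part of the zero-temperature boundary of the
categorization phase lies on the stable side of the Almeida-Thouless (AT) line
\cite{AT}. This suggests that the RS equations might describe there, with no
approximation, what the dynamics can and cannot do.

Equations of this kind go back to Amit, Gutfreund and Sompolinsky \cite{AGS}, and
were extended to graded-response neurons \cite{H84} in Refs.~\cite{analog}. The
dynamics of a fully connected network can be computed for any fixed number of
steps, but the feedback involves the whole past, and stationary equations are
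recovered by assuming that the local fields become stationary \cite{BJS}.
Rigorous work on retrieval at extensive load has given bounds on the capacity
\cite{bounds}. The free energy of the Hopfield model has recently been determined
\cite{Ali}, but it does not say where a zero-temperature trajectory stops.

Related questions have been studied for random optimization problems. The RS
formula has been proved for global minima of non-convex models with Gaussian data
under an AT condition \cite{Vil}, and local minima have been characterized by the
Kac-Rice method when the sample is large enough \cite{MS}. Long-time limits of
the dynamics have been identified under the assumption of exponential convergence
\cite{CCM}, under a logarithmic Sobolev inequality \cite{Fan}, and for large
samples \cite{Han}. The energy of a network that recognizes many concepts is not
convex, and relaxation is not expected to be exponential at its phase boundary.
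In principle, a trajectory could be arrested in a marginally stable state that
remembers its history, has a large overlap with the concept, and survives beyond
the RS capacity.

The purpose of this paper is to exclude that possibility and to prove the
converse. We take $N\to\infty$ first, and allow all initial states that are
accessible in the sense of Sec.~II. Provided the inverse gain exceeds the bare
crosstalk, we show that a trajectory spends all but a bounded number of sweeps
either near an RS solution or below an explicit level $\kappa_*$ of the
normalized overlap (Theorem~\ref{t1}). Every RS solution above that level is
realized (Theorem~\ref{t2}). These results hold for any finite number of
examples, for any bounded distribution of their activities, and without
expansion in the load. They include the graded-response Hopfield model. For
piecewise linear neurons we also obtain basins of attraction (Theorem~\ref{t3})
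and, at small load, the exact critical threshold (Theorem~\ref{t4}).

Several tools are borrowed. The splitting of a field into a Gaussian part and a
reaction is that of the cavity method and of its versions for iterative
algorithms \cite{cavity}. Accessibility is a variant of algorithmic stability
\cite{stable}. The construction of fixed points follows an idea of Bolthausen
\cite{Bo}, and the energy bound in Sec.~V starts as in Gaussian comparison
arguments \cite{St}. The main new step is Proposition~\ref{p1}, which forces the
reaction at a fixed point to be proportional to the present state.

Section II defines the model, and Sec.~III develops its mean-field theory. The
long-time behavior is obtained in Sec.~IV. Section V deals with piecewise linear
neurons, and Sec.~VI contains a summary.

\section{The model}

There are $N$ sites and $p$ concepts, with $p/N\to\alpha\in(0,\infty)$. The
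concepts $\xi_i^\mu=\pm1$ are independent and unbiased. Each has $s$ examples
$\xi_i^{\mu\rho}=\xi_i^\mu\lambda_i^{\mu\rho}$, with $s$ fixed. The
$\lambda_i^{\mu\rho}\in[-1,1]$ are independent of each other and of the concepts,
and have a common distribution with mean $b>0$ and second moment $a$. The
covariance matrix of $(\xi_i^{\mu\rho})_{\rho\le s}$ has eigenvalues
\begin{equation}
\gamma_1=a+(s-1)b^2,\qquad \gamma_2=\dots=\gamma_s=a-b^2 ,
\end{equation}
and orthonormal eigenvectors $e^k$, with $e^1_\rho=s^{-1/2}$. For $s=1$ we put
$\gamma_2=0$. Sums over $k$ run over the nonzero eigenvalues.

A state is a vector in $[-1,1]^N$. The synapses and the energy are
\begin{equation}
J_{ij}=\frac{1-\delta_{ij}}{N}\sum_{\mu,\rho}\xi_i^{\mu\rho}\xi_j^{\mu\rho},
\qquad
H=-\frac12\sum_{i,j}J_{ij}S_iS_j+\sum_i\left[\theta S_i^2+\Phi(S_i)\right],
\end{equation}
where $\theta>0$ and $\Phi$ is even, convex and continuous on $[-1,1]$. The
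transfer function $f_\theta(h)$ is the minimizer of $\theta x^2+\Phi(x)-hx$ over
$[-1,1]$. It is odd, nondecreasing, and Lipschitz with constant $1/2\theta$. For
$\theta,\theta'>0$ the optimality condition gives
\begin{equation}
x=f_\theta(h)\iff x=f_{\theta'}\big(h-2(\theta-\theta')x\big).
\label{shift}
\end{equation}
The continuous network of Ref.~\cite{ETD} has $\Phi=0$, so that
$f_\theta(h)=\clip(h/2\theta)$, where $\clip$ is the projection onto $[-1,1]$.
Another choice of $\Phi$ gives $\tanh(h/2\theta)$.

In one sweep of the dynamics every site is updated once, by
$S_i\leftarrow f_\theta((JS)_i)$. The order is arbitrary, fixed in advance, and
may change from sweep to sweep. The state after $t$ sweeps is $S(t)$, and $S(0)$
is called the cue.

We write $|v|$ for the Euclidean norm, $\ip vw=v\cdot w/N$ and
$\|v\|^2=\ip vv$. For a matrix, $\|\cdot\|$ is the operator norm, and for a
scalar random variable it is the $L^2$ norm. We single out the first concept,
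$\xi=\xi^1$, and its examples, $\eta^\rho=\xi^{1\rho}$. The order parameters of a
state $x$ are
\begin{equation}
m=\ip\xi x,\qquad m_\rho=\ip{\eta^\rho}x,\qquad q=\|x\|^2 .
\end{equation}
The categorization error is $(1-m)/2$, and we call the normalized overlap
$\kappa=|m|/\sqrt q$ the quality. The sign $\simeq$ means that a difference, or
its norm $\|\cdot\|$, tends to zero in probability. ``With high probability''
(w.h.p.) means with probability tending to one as $N\to\infty$.

It remains to specify the cues. Let $\E_i$ be the average over all the pattern
variables at site $i$. For $\mu\ge2$, let $\E^\mu$ be the average over concept
$\mu$ and its examples. Write $W\prec w_N$ if $\E|W/w_N|^r\le N^{o(1)}$ for every
$r\ge1$, uniformly in the site and concept indices. A sequence of random vectors
$v$, indexed by the sites or by the concepts $\mu\ge2$, is \emph{accessible} if
$\|v\|$ has bounded moments of every order, each entry of $v$ is $\prec1$, and
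\begin{equation}
|v-\E_iv|\prec1,\qquad |v-\E^\mu v|\prec1 .
\label{acc}
\end{equation}
Additional randomness independent of the patterns is allowed. To verify one of
the bounds (\ref{acc}) it is enough to find a vector at distance $\prec1$ from
$v$ that does not depend on the variables being averaged.

The first concept, any of its training examples, a fresh example, and the
majority vote of its examples are accessible cues. We shall see that the class is
preserved by the dynamics, so cues may also depend on the synapses.

\section{Mean-field theory}

\subsection{The replica-symmetric equations}

Let $(\xi,\eta)$ now denote the variables of the first concept at one site, and
let $z$ be an independent standard Gaussian. An \emph{RS solution} is a set of
numbers $m_\rho$, $C$, and $q,\sigma,\theta'>0$ such that, with
$x=f_{\theta'}(\sum_\rho m_\rho\eta^\rho+\sigma z)$,
\begin{gather}
m_\rho=\E\eta^\rho x,\qquad q=\E x^2,\qquad C=\sigma^{-1}\E zx,\qquad
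\sigma^2=\alpha q\sum_k\frac{\gamma_k^2}{(1-\gamma_kC)^2},
\label{rs1}\\
2\theta'=2\theta-\alpha\sum_k\frac{\gamma_k^2C}{1-\gamma_kC}.
\label{rs2}
\end{gather}
Its overlap with the concept is $m=\E\xi x$. These are the zero-temperature
equations of Ref.~\cite{ETD} before the sum over examples is approximated by a
Gaussian. The expression for $\theta'$ printed there differs from
Eq.~(\ref{rs2}) by the constant $\alpha sa/2$, which accounts for $J_{ii}=0$.

The bare crosstalk $\nu$ and the level $\kappa_*$ are defined by
\begin{equation}
\nu^2=\alpha\sum_k\gamma_k^2,\qquad
\omega_*=\frac{2\theta-\nu}{\gamma_1+\nu},\qquad
\kappa_*=\sqrt{\max(1-\omega_*^2,0)} .
\label{level}
\end{equation}
We assume throughout that $2\theta>\nu$, so that $\kappa_*<1$.

\subsection{Cavity fields}

For $\mu\ge2$ put
$(G_k)_{i\mu}=(N\gamma_k)^{-1/2}\sum_\rho e^k_\rho\xi_i^{\mu\rho}$. These entries
are centered and $O(N^{-1/2})$, with variance $1/N$. They are independent for
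different pairs $(i,\mu)$ and uncorrelated for different $k$. We use without
comment the inequalities of Hoeffding and Bernstein, and the fact that $\|G_k\|$
has bounded moments \cite{V}. By the law of large numbers for the omitted
diagonal, every state satisfies
\begin{equation}
Jx\simeq\sum_\rho m_\rho\eta^\rho
+\sum_k\gamma_k\left(G_kG_k^\T x-\alpha x\right).
\label{field}
\end{equation}
The cavity versions of $G_k$ and $G_k^\T$ are
\begin{equation}
(\cA_ku)_i=\sum_\mu(G_k)_{i\mu}\,\E_iu_\mu,\qquad
(\cB_kx)_\mu=\sum_i(G_k)_{i\mu}\,\E^\mu x_i .
\end{equation}
For a given sweep, let $L_{ij}=J_{ij}$ if $j$ is updated before $i$, and
$L_{ij}=0$ otherwise. The sweep maps $x$ to the solution of
$x'=f_\theta(Lx'+L^\T x)$.

\begin{lemma}\label{l1}
There is a constant $K_0$ such that, for large $N$ and with probability at least
$1-\exp(-N^{1/3})$, one has $\|L\|\le K_0$, and the relations
$x=f_\theta(Lx+y)$ and $\tilde x=f_\theta(L\tilde x+\tilde y)+w$ imply
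$|x-\tilde x|\le K_0(|y-\tilde y|+|w|)$.
\end{lemma}

\begin{proof}
Let $I,I'$ be disjoint intervals of the updating order, of length at most
$\delta N$. For fixed unit vectors $v,v'$, the number $Nv\cdot J_{II'}v'$ is a
sum of $p$ independent centered subexponential variables. Bernstein's inequality
and a union bound over nets and intervals give
$\|J_{II'}\|=O(\sqrt\delta+N^{-1/4})$ for all $I,I',\delta$, with the stated
probability.

Bisect an interval $I$ repeatedly. This writes $L_{II}$ as a sum, over
generations, of block-diagonal matrices built from blocks of that kind. Hence
$\|L_{II}\|=O(\sqrt\delta+N^{-1/4}\ln N)$, and $\|L\|=O(1)$. Now divide the sweep
into a fixed number of intervals with $\|L_{II}\|\le\theta$. On each of them
$\Delta=x-\tilde x$ satisfies
\[
|\Delta_I|\le\tfrac12|\Delta_I|
+\big(\|L\|\,|\Delta_{\text{before }I}|+|y-\tilde y|\big)/2\theta+|w| .
\]
Induction over the intervals completes the proof.
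\end{proof}

\begin{lemma}\label{l2}
Accessibility is preserved by entrywise Lipschitz functions of finitely many
vectors, by $G_k$, $G_k^\T$, $\cA_k$ and $\cB_k$, and, for states, by complete or
partial sweeps.
\end{lemma}

\begin{proof}
The first claim is immediate. We drop the index $k$. Since $\E_iu$ does not
depend on site $i$, for every $r\ge1$
\begin{equation}
\E|(\cA u)_i|^r\le K_r\,\E\|u\|^r .
\label{hoef}
\end{equation}
Also $|(Gu-\cA u)_i|=O(|u-\E_iu|)$. This controls the entries and the norms of
$\cA u$ and $Gu$. To remove the dependence on site $j$, replace $u$ by $\E_ju$
and set entry $j$ of the result to zero. To remove the dependence on concept
$\mu$, replace $u$ by $\E^\mu u$ with entry $\mu$ set to zero. In both cases the
result changes by $\prec1$ in Euclidean norm, by Eq.~(\ref{hoef}) for $\cA$ and
by the bound on $\|G\|$ for $G$. The proof for $\cB$ and $G^\T$ is symmetric.

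Let $x'$ be the result of a sweep from $x$. Let $x^\circ$ be the result of the
same sweep from $\E^\mu x$, with concept $\mu$ removed from the synapses. This
reduced trajectory is independent of concept $\mu$. The missing field at site $i$
is $N^{-1}\sum_\rho\xi_i^{\mu\rho}\sum_{j\ne i}\xi_j^{\mu\rho}y_j$, where $y$ is
the current reduced state, and is therefore $\prec N^{-1/2}$. Thus
$x^\circ=f_\theta(Lx^\circ+L^\T\E^\mu x)+w$ with $|w|\prec1$, and Lemma~\ref{l1}
gives $|x'-x^\circ|\prec1$. For site $i$, start from $\E_ix$ and set row and
column $i$ of $J$ to zero. The same argument applies, with
$|w|\le2+\|J\|/2\theta$. A partial sweep takes a prescribed set of entries from
$x'$ and the rest from $x$.
\end{proof}

\begin{lemma}\label{l3}
For accessible vectors the following hold.

{\rm(a)} $\ip{G_ku}x\simeq\ip{\cA_ku}x+\ip u{\cB_kx}$.

{\rm(b)} $\ip{\cB_kx}{\cB_ky}\simeq\alpha\ip xy$.

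{\rm(c)} Let $Z_i=((\cA_{k_j}u_j)_i)_{j\le n}$ and
$\Sigma_{jl}=\delta_{k_jk_l}\ip{u_j}{u_l}$. For continuous $\varphi$ of at most
quadratic growth, $N^{-1}\sum_i\varphi(\xi_i,\eta_i,Z_i)\simeq\bar\varphi(\Sigma)$.
Here $\bar\varphi(\Sigma)$ is the mean of $\varphi(\xi,\eta,Z)$ when $Z$ is a
centered Gaussian vector of covariance $\Sigma$, independent of $(\xi,\eta)$.
\end{lemma}

\begin{proof}
In each case let $\Delta$ be the difference of the two sides. In (c), take first
$\varphi$ smooth with compact support, so that $\bar\varphi$ is Lipschitz. Then
$\Delta$ is a Lipschitz function of inner products of accessible vectors. So it
has bounded moments, and
\begin{equation}
|\Delta-\E_i\Delta|\prec N^{-1/2},\qquad|\Delta-\E^\mu\Delta|\prec N^{-1/2}.
\label{slow}
\end{equation}

(a) We have the identity
\[
\Delta(u,x)=\frac1N\sum_{i,\mu}G_{i\mu}
\Big[(u_\mu-\E_iu_\mu)(x_i-\E^\mu x_i)-(\E_iu_\mu)(\E^\mu x_i)\Big].
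\]
By the Cauchy-Schwarz inequality and Eq.~(\ref{acc}), the first product
contributes $\prec N^{-1/2}$. The second is independent of $G_{i\mu}$ and
contributes zero on average. Hence $\E\Delta(u,x)\to0$ for every accessible pair.

By Eq.~(\ref{slow}) the vector $\Delta\cdot x$ is accessible. Moreover,
\[
[\cB(\Delta\cdot x)-\Delta\cdot\cB x]_\mu
=\sum_iG_{i\mu}\E^\mu[(\Delta-\E^\mu\Delta)x_i]-(\Delta-\E^\mu\Delta)(\cB x)_\mu
\prec N^{-1/2}.
\]
Therefore $\E\Delta^2=\E\Delta(u,\Delta\cdot x)+o(1)\to0$.

(c) Write $\varphi_i=\varphi(\xi_i,\eta_i,Z_i)$, and let $\Sigma^{(i)}$ be
$\Sigma$ with each $u_j$ replaced by $\E_iu_j$. Under $\E_i$, the vector $Z_i$ is
a sum of independent centered terms of size $\prec N^{-1/2}$. It has covariance
$\Sigma^{(i)}$ and is independent of $(\xi_i,\eta_i)$. Replacing these terms one
at a time by Gaussians gives
$\E_i\varphi_i-\bar\varphi(\Sigma^{(i)})\prec N^{-1/2}$. Since also
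$\Sigma-\Sigma^{(i)}\prec N^{-1/2}$, Eq.~(\ref{slow}) yields
\[
\E\Delta^2=\frac1N\sum_i\E\Big[(\E_i\Delta)
\big(\E_i\varphi_i-\bar\varphi(\Sigma^{(i)})\big)\Big]+o(1)\to0 .
\]
General $\varphi$ follow by approximation, using Eq.~(\ref{hoef}) with $r=4$.

(b) Repeat the last computation with concepts in place of sites, using
$\E^\mu[(\cB x)_\mu(\cB y)_\mu]=\ip{\E^\mu x}{\E^\mu y}$.
\end{proof}

\subsection{The effective site}

A full description of the dynamics would keep every earlier state. We keep only
three relations, which do not refer to the history. A \emph{site law} is a joint
distribution of $(\xi,\eta)$, of a variable $x\in[-1,1]$, and of variables
$U_k,V_k,R_k$, with the following properties. The pairs $(U_k,V_k)$ are centered
Gaussian, and these pairs and $(\xi,\eta)$ are mutually independent. With
$q=\E x^2$,
\begin{gather}
\|V_k\|^2=\alpha q,\label{s1}\\
x-(U_k-V_k)\ \text{ is orthogonal to $U_k$ and $V_k$},\label{s2}\\
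\|R_k-\alpha cx\|\le\sqrt\alpha\,\|U_k-cV_k\|
\quad\text{for every real }c.\label{s3}
\end{gather}
The observables of a site law are $m=\E\xi x$, $m_\rho=\E\eta^\rho x$, $q$, and
three further numbers $\ell$, $e$ and $d$. With $Y=\sum_\rho m_\rho\eta^\rho$,
these are
\begin{align}
\ell^2&=\sum_k\|U_k-V_k\|^2,\\
e&=\theta q+\E\Phi(x)-\frac12\sum_\rho m_\rho^2
-\frac12\sum_k\gamma_k\left(\|U_k\|^2-\alpha q\right),\label{energy}\\
d&=\Big\|x-f_\theta\Big(Y+\sum_k\gamma_k(U_k+R_k-\alpha x)\Big)\Big\| .
\end{align}
For an accessible state, the corresponding observables are its order parameters,
$\ell^2=\sum_k\|G_k^\T x-\cB_kx\|^2$, the energy per site $e=H/N$, and the defect
$d=\|x-f_\theta(Jx)\|$.

By Eq.~(\ref{s2}), $U_k-V_k$ is the projection of $x$ on the span of $U_k$ and
$V_k$. Bessel's inequality gives
\begin{equation}
\ell^2+m^2\le q\le1 .
\label{bessel}
\end{equation}
Thus all the variables are bounded in $L^2$. The defining properties pass to weak
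limits, Eq.~(\ref{s3}) by Fatou's lemma. So the site laws form a compact set, on
which the observables are continuous.

\begin{lemma}\label{l4}
For an accessible state, the distance from its vector of observables to the set
of such vectors for site laws tends to zero in probability.
\end{lemma}

\begin{proof}
Put $u_k=G_k^\T x$, $v_k=\cB_kx$, and
\[
U_k=\cA_ku_k,\qquad V_k=\cA_kv_k,\qquad R_k=G_ku_k-U_k .
\]
These vectors are accessible. The empirical distributions over the sites of
$(\xi,\eta,x,U_k,V_k,R_k)$ are tight. We show that every subsequential limit in
law is almost surely a site law.

By Lemma~\ref{l3}(c), the pairs $(U_k,V_k)$ have the required Gaussian form, with
the limiting Gram matrix of $(u_k,v_k)$ as covariance. Part (b) gives
Eq.~(\ref{s1}). Part (a) gives $\ip{\cA_kw}x\simeq\ip w{u_k-v_k}$, which for
$w=u_k,v_k$ is Eq.~(\ref{s2}). For $y=R_k-\alpha cx$, parts (a) and (b) give
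\begin{equation}
\|y\|^2\simeq\ip{u_k-cv_k}{\cB_ky}\le\sqrt\alpha\,\|u_k-cv_k\|\,\|y\|+o(1)
\label{react}
\end{equation}
in probability. Fatou's lemma yields Eq.~(\ref{s3}) for rational $c$, and hence
for all $c$. Finally, Eq.~(\ref{field}) and part (c) show that the observables
converge jointly to those of the limit.
\end{proof}

\section{Long-time behavior}

\subsection{Fixed points}

Every RS solution defines a site law with $d=0$ and $\ell=C\sigma$. To see this,
take independent centered Gaussians $V_k$ of variance $\alpha q$, and put
\[
c_k=(1-\gamma_kC)^{-1},\qquad U_k=c_kV_k,\qquad
\sigma z=\sum_k\gamma_kU_k,\qquad R_k=\alpha c_kx .
\]
Equation (\ref{s2}) follows by Gaussian integration by parts, and $d=0$ follows
from Eq.~(\ref{shift}). The central result is a converse.

\begin{proposition}\label{p1}
A site law with $d=0$ and $\ell<\omega_*\sqrt q$ is that of an RS solution. The
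second condition holds whenever $|m|>\kappa_*\sqrt q$.
\end{proposition}

\begin{proof}
The last statement follows from Eqs.~(\ref{level}) and (\ref{bessel}). For any
site law with $q>0$, define
\[
c_k=\frac{\E U_kV_k}{\alpha q},\qquad
2\theta'=2\theta-\alpha\sum_k\gamma_k(c_k-1),\qquad
Z=\sum_k\gamma_kU_k,\qquad\sigma=\|Z\| .
\]
These agree with the previous definitions for an RS solution. Since
$|c_k-1|\le\|U_k-V_k\|/\sqrt{\alpha q}$, the Cauchy-Schwarz and triangle
inequalities give
\begin{equation}
|2\theta-2\theta'|\le\nu\ell/\sqrt q,\qquad\sigma\le\nu\sqrt q+\gamma_1\ell .
\label{apriori}
\end{equation}
By the definition of $\omega_*$, it follows that
\begin{equation}
\ell<\omega_*\sqrt q\quad\Longrightarrow\quad\sigma<2\theta'\sqrt q .
\label{contract}
\end{equation}
In particular $\theta'>0$. As $d=0$, Eq.~(\ref{shift}) gives
\[
x=f_{\theta'}(Y+Z+R),\qquad R=\sum_k\gamma_k(R_k-\alpha c_kx).
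\]
The term $R$ carries whatever memory of the past remains. We show that it
vanishes.

Let $W_k$ be the component of $V_k$ orthogonal to $U_k$, and let $W=\sum_kW_k$.
Computing the area spanned by $U_k$ and $V_k$ in two ways gives
$\|U_k-c_kV_k\|\,\|V_k\|=\|U_k\|\,\|W_k\|$. Hence, by Eqs.~(\ref{s1}) and
(\ref{s3}),
\begin{equation}
\|R\|\le\frac1{\sqrt q}\sum_k\gamma_k\|U_k\|\,\|W_k\|
\le\frac{\sigma}{\sqrt q}\,\|W\| .
\label{one}
\end{equation}
On the other hand, Eq.~(\ref{s2}) gives $\E Wx=\sum_k\E W_k(U_k-V_k)=-\|W\|^2$.
The centered Gaussian $W$ is independent of $(Y,Z)$. Therefore
\begin{equation}
\|W\|^2=\big|\E\,W\,[f_{\theta'}(Y+Z+R)-f_{\theta'}(Y+Z)]\big|
\le\frac{\|W\|\,\|R\|}{2\theta'} .
\label{two}
\end{equation}
Equations (\ref{contract})--(\ref{two}) force $W=0$.

Since $V_k\ne0$, this means that $U_k=c_kV_k$ with $c_k\ne0$. Then
$R_k=\alpha c_kx$ and $x=f_{\theta'}(Y+Z)$. Put $C=\E f'_{\theta'}(Y+Z)$.
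Integration by parts gives $\E V_kx=C\gamma_kc_k\alpha q$, whereas
Eq.~(\ref{s2}) gives $\E V_kx=(c_k-1)\alpha q$. Thus $c_k(1-\gamma_kC)=1$, and
Eqs.~(\ref{rs1}) and (\ref{rs2}) follow.
\end{proof}

The zero-temperature AT condition of Ref.~\cite{ETD} reads
$(\sigma^2/q)\,\E(f'_{\theta'})^2\le1$. By Eq.~(\ref{contract}), the solutions
found here satisfy it strictly.

\subsection{Categorization properties of the dynamics}

\begin{proposition}\label{p2}
For every $\epsilon>0$ there is $K$ with the following property. For every
accessible cue and every fixed $T$, w.h.p.\ all but at most $K$ of the states
$S(1),\dots,S(T)$ have observables within $\epsilon$ of those of a site law with
$d=0$.
\end{proposition}

\begin{proof}
By strong convexity, an update that changes a neuron by $\Delta$ lowers $H$ by at
least $\theta\Delta^2$. By Lemma~\ref{l1}, $|H|/N$ is w.h.p.\ bounded on all
states by a constant. The defect of $S(t)$ is at most
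$\|L\|\,\|S(t)-S(t-1)\|/2\theta$. Hence, w.h.p., $\sum_{t=1}^Td(S(t))^2\le K_1$,
with $K_1$ independent of $T$ and of the cue.

By compactness there is $\delta>0$ such that every site law with $d\le2\delta$
has observables within $\epsilon/2$ of those of one with $d=0$. At most
$K_1/\delta^2$ of the states have defect above $\delta$. Lemmas \ref{l2} and
\ref{l4}, applied at each of the $T$ times, give the result.
\end{proof}

Propositions \ref{p1} and \ref{p2} together give our first theorem.

\begin{theorem}\label{t1}
Let $2\theta>\nu$ and $\epsilon>0$. There is $K$ such that, for every accessible
cue and every fixed $T$, the following holds w.h.p.\ at all but at most $K$ of
the times $t\le T$. Either
\[
|m(t)|\le\kappa_*\sqrt{q(t)}+\epsilon,
\]
or the order parameters of $S(t)$ are within $\epsilon$ of those of an RS
solution of quality greater than $\kappa_*$.
\end{theorem}

For the converse we need to construct states with prescribed statistics.

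\begin{lemma}\label{l5}
Let $Y$ be a fixed linear combination of the $\eta^\rho$, and let
$\theta',\sigma>0$. Put $q=\E f_{\theta'}(Y+\sigma z)^2$ and
$C=\E f'_{\theta'}(Y+\sigma z)$. Suppose that $\sigma<2\theta'\sqrt q$, and let
the real numbers $\beta_k$ satisfy $\alpha q\sum_k\beta_k^2=\sigma^2$. Then there
is an accessible state $x$ with
\[
\|x\|^2\simeq q,\qquad
x\simeq f_{\theta'}\Big(Y+\sum_k\beta_k\cA_k\cB_kx\Big),\qquad
G_k^\T x\simeq(1+C\beta_k)\,\cB_kx .
\]
Its order parameters converge in probability to those of
$f_{\theta'}(Y+\sigma z)$.
\end{lemma}

\begin{proof}
Start from $x^0=\sqrt q\,(1,\dots,1)$ and iterate
$x^{n+1}=f_{\theta'}(Y+\sum_k\beta_k\cA_k\cB_kx^n)$. By Lemma~\ref{l3}(b,c) and
induction, the sum over $k$ is asymptotically Gaussian with variance $\sigma^2$,
independent of $(\xi,\eta)$, and $\|x^n\|^2\simeq q$. The same lemma gives
\[
\|x^{n+1}-x^n\|\le\frac{\sigma}{2\theta'\sqrt q}\,\|x^n-x^{n-1}\|+o(1).
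\]
Each $x^n$ is accessible, and accessibility is a countable set of asymptotic
conditions. So $x=x^{n(N)}$, with $n(N)\to\infty$ slowly enough, is accessible,
satisfies the first two relations, and has the stated order parameters.

For accessible $w$, Lemma~\ref{l3}(a,c) and integration by parts give
\[
\ip w{G_k^\T x}\simeq\ip{\cA_kw}x+\ip w{\cB_kx}
\simeq(1+C\beta_k)\ip w{\cB_kx}.
\]
Now take $w=G_k^\T x-(1+C\beta_k)\cB_kx$.
\end{proof}

Call a pair $(m,q)$ \emph{sustainable} if there is an accessible cue such that,
for every $\epsilon>0$,
\[
\lim_{t\to\infty}\limsup_{N\to\infty}
\mathbb P\big(|m(t)-m|+|q(t)-q|>\epsilon\big)=0 .
\]

\begin{theorem}\label{t2}
Let $2\theta>\nu$ and $|m|>\kappa_*\sqrt q$. Then $(m,q)$ is sustainable if and
only if Eqs.~(\ref{rs1}) and (\ref{rs2}) have a solution with these values of $m$
and $q$.
\end{theorem}

\begin{proof}
Suppose that the pair is sustainable. Proposition~\ref{p2}, applied to $K+1$
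sufficiently late times, shows that site laws with $d=0$ come arbitrarily close
to it. By compactness one of them attains it, and Proposition~\ref{p1} applies.

Conversely, an RS solution with $|m|>\kappa_*\sqrt q$ has
$\sigma<2\theta'\sqrt q$, by Eq.~(\ref{contract}). Apply Lemma~\ref{l5} with
$\beta_k=\gamma_kc_k$, so that $G_k^\T x\simeq c_k\cB_kx$. Equation (\ref{react})
and Lemma~\ref{l3}(c) give $G_kG_k^\T x\simeq c_k\cA_k\cB_kx+\alpha c_kx$.
Therefore
\[
Jx\simeq Y+\sum_k\beta_k\cA_k\cB_kx+2(\theta-\theta')x ,
\]
and $x\simeq f_\theta(Jx)$ by Eq.~(\ref{shift}). With $S(0)=x$, Lemma~\ref{l1}
gives $S(t)\simeq x$ for every $t$.
\end{proof}

Thus the best sustainable quality equals the best RS quality as soon as either of
them exceeds $\kappa_*$. In that range the RS equations give its exact dependence
on the load, the threshold, and the number and activity of the examples. In
particular, for any required quality, they give exactly the loads at which it can
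be sustained, among those at which it exceeds $\kappa_*$.

\section{Network with piecewise linear neurons}

In this section $\Phi=0$. Let $X=(s\gamma_1)^{-1/2}\sum_\rho\eta^\rho$ be the
normalized sum of the examples, and let $M=(s\gamma_1)^{-1/2}\sum_\rho m_\rho$ be
the overlap with it. An RS solution is symmetric if all its $m_\rho$ are equal.
It then has the form $x=\clip(AX+Bz)$, with $A=\gamma_1M/2\theta'$ and
$B=\sigma/2\theta'$.

\subsection{Basins of attraction}

Theorem~\ref{t2} does not distinguish attractors from saddles. We now show that
RS solutions provide energy barriers, with the ratio $M/\ell$ as reaction
coordinate. Given $A,B>0$, put $y=AX+Bz$, $x_0=\clip(y)$, and
\[
M_0=\E Xx_0,\quad\ell_0=\E zx_0,\quad q_0=\E x_0^2,\quad D=\E yx_0,\quad
\Gamma=\frac M{M_0}-\frac\ell{\ell_0}.
\]

\begin{lemma}\label{l6}
Let $0<C<1/\gamma_1$, and define $\theta'$ by Eq.~(\ref{rs2}). Suppose that
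$2\theta'>\gamma_2$ and
\begin{equation}
2\theta'D=\gamma_1M_0^2+\ell_0^2/C .
\label{radial}
\end{equation}
Then every site law with $\Gamma=0$ has $e\ge e_0$, where
$e_0=\theta'(q_0-D)=-\theta'\,\E(|y|-1)_+$.
\end{lemma}

\begin{proof}
By convexity,
$\gamma_k\|U_k\|^2\le\gamma_k\alpha q/(1-\gamma_kC)+\|U_k-V_k\|^2/C$. Equation
(\ref{energy}) then gives
\begin{equation}
2e\ge2\theta'q-\sum_\rho m_\rho^2-\ell^2/C .
\label{lower}
\end{equation}
The variables $X_k=\gamma_k^{-1/2}\sum_\rho e^k_\rho\eta^\rho$ are orthonormal,
and $\sum_\rho m_\rho^2=\gamma_1M^2+\gamma_2\sum_{k\ge2}(\E X_kx)^2$. Write
$(M,\ell)=\tau(M_0,\ell_0)$. If $\tau=0$, then $e\ge0>e_0$.

If $\tau>0$, realize $z$ as $\sum_k(U_k-V_k)/\ell$, so that $\E zx=\ell$, and put
$\bar x=\E[x|X,z]$. The examples are exchangeable, so $\E[X_k|X,z]=0$ for
$k\ge2$. Hence $q\ge\|\bar x\|^2+\sum_{k\ge2}(\E X_kx)^2$. Using
$2\theta'>\gamma_2$ and Eq.~(\ref{radial}), we find
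\[
e\ge\theta'\left(\|\bar x\|^2-\tau^2D\right).
\]
Let $\psi(y)=\max_{|u|\le1}(2uy-u^2)$. This is a concave function of $y^2$, so
$\psi(\tau y)\le\psi(y)+(\tau^2-1)y\clip(y)$. Since $\E y\bar x=\tau D$ and
$\E\psi(y)=2D-q_0$,
\[
\|\bar x\|^2\ge2\tau\,\E y\bar x-\E\psi(\tau y)\ge q_0+(\tau^2-1)D .
\qedhere
\]
\end{proof}

A symmetric RS solution satisfies Eq.~(\ref{radial}), because
$2\theta'A=\gamma_1M_0$ and $2\theta'B=\ell_0/C$. We call it \emph{regular} if
\begin{equation}
M_0>0,\qquad\gamma_1C<1,\qquad2\theta'>\gamma_2,\qquad
\ell_0<\omega_*\sqrt{M_0^2+\ell_0^2}.
\label{regular}
\end{equation}
We say that a cue is \emph{captured} if there is $\delta>0$ with the following
property. For every $\epsilon>0$ there is $K$ such that, for every fixed $T$,
w.h.p.\ all but $K$ of $S(1),\dots,S(T)$ have order parameters within $\epsilon$
of those of RS solutions with $M\ge\delta$. We call $(\alpha,\theta)$
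\emph{robust} if there are an accessible state $x$ and $r>0$ such that every
accessible cue with $\|S(0)-x\|\le r$ w.h.p.\ is captured.

\begin{theorem}\label{t3}
Let $\Phi=0$, and suppose that there is a regular solution at $(\alpha,\theta)$.

{\rm(i)} An accessible cue is captured if, for some $\delta_0>0$, it satisfies
$\Gamma\ge\delta_0$ and $e\le e_0-\delta_0$ w.h.p.

{\rm(ii)} There are robust parameters arbitrarily close to $(\alpha,\theta)$.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{l6} and compactness, there is $\delta>0$ such that every site
law with $|\Gamma|\le3\delta$ has $e>e_0-\delta_0/2$. The energy never increases.
So, by Lemma~\ref{l4}, the state at any prescribed moment of any fixed sweep has
$|\Gamma|\ge2\delta$ w.h.p.

On accessible states, $M$, $\ell$ and $e$ are w.h.p.\ Lipschitz in $\|\cdot\|$ up
to $o(1)$, by Lemma~\ref{l3}(b) and the bounds on the operator norms. Divide each
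sweep into a fixed number of parts so short that $\Gamma$ changes by less than
$\delta$ over each of them. Then $\Gamma$ cannot change sign, and
$\Gamma\ge2\delta$ at all times $t\le T$.

By Proposition~\ref{p2}, at all but boundedly many times the state is near a site
law with $d=0$ and $\Gamma\ge\delta$. This law has $M\ge\delta M_0$ and
$\ell/M<\ell_0/M_0$. Bessel's inequality gives $M^2+\ell^2\le q$, so
$\ell<\omega_*\sqrt q$ by Eq.~(\ref{regular}). Proposition~\ref{p1} now applies.
Note that we used only the conclusion of Lemma~\ref{l6} and the last condition in
Eq.~(\ref{regular}).

(ii) Keep $A$ and $B$, and take $\tilde C$ slightly larger than $C$. Define
$\tilde\alpha$ by
\[
\ell_0^2=\tilde\alpha q_0\sum_k
\Big(\frac{\gamma_k\tilde C}{1-\gamma_k\tilde C}\Big)^2 .
\]
Then define $\tilde\theta'$ by Eq.~(\ref{radial}) and $\tilde\theta$ by
Eq.~(\ref{rs2}), with tildes on $C$ and $\alpha$. We have
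$\tilde\theta'<\theta'$, and $(\tilde\alpha,\tilde\theta)\to(\alpha,\theta)$ as
$\tilde C\downarrow C$. The argument of (i) applies at the new parameters, with
barrier $\tilde e_0=\tilde\theta'(q_0-D)$. It remains to find an accessible state
whose limiting observables satisfy $\Gamma>0$ and $e<\tilde e_0$.

Let $n$ be the positive unit vector proportional to
$(\gamma_k/(1-\gamma_k\tilde C))_k$. By Eqs.~(\ref{regular}) and
(\ref{contract}), $B<\sqrt{q_0}$. So for $(A',B')$ near $(A,B)$ we may apply
Lemma~\ref{l5} at load $\tilde\alpha$, with $f_{1/2}=\clip$, $Y=A'X$,
$\sigma=B'$, and $\beta$ a positive multiple of $n$. Put $x'=\clip(A'X+B'z)$. The
resulting state has the limiting values
\[
M=\E Xx',\quad\ell=\E zx',\quad q=\E x'^2,\quad
\|G_k^\T x\|=\sqrt{\tilde\alpha q}+\ell n_k,\quad
\sum_\rho m_\rho^2=\gamma_1M^2 .
\]
These are smooth in $(A',B')$. Inequality (\ref{lower}), with tildes, is an
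equality at $(A,B)$, where $e=\tilde e_0$. Its two sides therefore have the same
differential there. Since ${\rm d}q=2A\,{\rm d}M+2B\,{\rm d}\ell$,
Eq.~(\ref{radial}) gives
\[
{\rm d}e=(2\tilde\theta'A-\gamma_1M_0)\,{\rm d}M
+(2\tilde\theta'B-\ell_0/\tilde C)\,{\rm d}\ell
=-2AM_0(\theta'-\tilde\theta')\,{\rm d}\Gamma .
\]
The Jacobian of $(M,\ell)$ with respect to $(A',B')$ is the matrix of second
moments of $(X,z)$ on the event $|y|<1$, which is positive definite. So a small
displacement makes $\Gamma>0$ and $e<\tilde e_0$. These strict inequalities
persist for accessible states within a small fixed distance.
\end{proof}

Part (i) is explicit for cues of the form $S_i(0)=g(\xi_i,\eta_i)$, such as the
concept or the clipped sum of its examples. They have $\ell=0$, and are captured
if their limiting order parameters satisfy
\begin{equation}
M>0,\qquad\theta q-\tfrac12\sum_\rho m_\rho^2<e_0 .
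\label{cue}
\end{equation}

\subsection{The critical threshold at small load}

Let $\theta_c(\alpha)$ be the supremum of the thresholds at which there is an RS
solution with $m\ne0$. This is the low-gain boundary of the RS categorization
phase, and its definition involves no condition on the quality.

\begin{theorem}\label{t4}
Let $\Phi=0$, and fix $s$ and the distribution of $\lambda$. There are
$\alpha_0,c_0>0$ such that, for $0<\alpha<\alpha_0$, one has
$\gamma_1<2\theta_c\le\gamma_1+\nu$ and the following hold.

{\rm(i)} Every RS solution with $m\ne0$ and $2\theta\ge\gamma_1$ has quality at
least $c_0/\sqrt{\ln(1/\alpha)}$, and its pair $(m,q)$ is sustainable. The point
$(\alpha,\theta_c)$ is a limit of robust parameters.

{\rm(ii)} Let $\theta>\theta_c$. Then, for every accessible cue, the first
alternative of Theorem~\ref{t1} holds at all but $K$ times, and
$\kappa_*\le2\sqrt{\nu/\gamma_1}=O(\alpha^{1/4})$.
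\end{theorem}

\begin{proof}
For $2\theta\ge\gamma_1$ the bound on $\kappa_*$ follows from Eq.~(\ref{level}).
Consider a solution with $m\ne0$ and $2\theta\ge\gamma_1$. By
Eq.~(\ref{apriori}), $2\theta'\ge\gamma_1-\nu$, which exceeds $\gamma_2$ for
small $\alpha$. Exchanging two examples in Eq.~(\ref{rs1}) gives
\[
|m_\rho-m_{\rho'}|\le
\frac{\E(\eta^\rho-\eta^{\rho'})^2}{4\theta'}\,|m_\rho-m_{\rho'}|
=\frac{\gamma_2}{2\theta'}\,|m_\rho-m_{\rho'}| .
\]
So the solution is symmetric, and after a change of sign $A>0$.

Let $P(u)=\mathbb P(|u+Bz|>1)$, which is even and increasing in $|u|$. Put
\[
P_0=\E P(AX),\qquad P_1=\E X^2\int_0^1P(tAX)\,{\rm d}t .
\]
Then $M=A(1-P_1)$ and $\ell=B(1-P_0)$, and Eq.~(\ref{rs1}) becomes
\begin{equation}
2\theta'=\gamma_1(1-P_1),\qquad C=\frac{1-P_0}{2\theta'},\qquad
\frac{B^2}q=\frac{\alpha}{(P_0-P_1)^2}
+\alpha\sum_{k\ge2}\frac{\gamma_k^2}{[2\theta'-\gamma_k(1-P_0)]^2}.
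\label{param}
\end{equation}
It follows that $2\theta\le\gamma_1+\nu$ and $P(0)\le P_1\le\nu/\gamma_1$. In
particular, $B\to0$ uniformly as $\alpha\to0$.

We claim that $A/B\ge{\rm const}/\sqrt{\ln(1/\alpha)}$. Otherwise there is a
sequence of solutions with $\alpha\to0$ and $A/B=o(1/\sqrt{\ln(1/\alpha)})$. Let
$X_*$ be a bound for $|X|$, and let $\Psi$ be the standard Gaussian tail. Both
$P_0$ and $P_1$ lie between $P(0)=2\Psi(1/B)$ and
$\bar P=2\Psi(1/B-X_*A/B)$, and $\bar P\to0$. Since $q\ge\ell^2$,
Eq.~(\ref{param}) gives
\[
|P_0-P_1|\ge\sqrt\alpha\,(1-P_0)\ge\sqrt\alpha/2 .
\]
Hence $\bar P\ge\sqrt\alpha/2$, so $1/B=O(\sqrt{\ln(1/\alpha)})$ and
$A/B^2\to0$. But then $\bar P/P(0)\to1$, and $|P_0-P_1|=o(P(0))=o(\sqrt\alpha)$.
This contradiction proves the claim.

Now $m\ge A(\E\xi X-\sqrt{P_1})$, where $\E\xi X=b\sqrt{s/\gamma_1}>0$, and
$q\le A^2+B^2$. The claim therefore gives the lower bound on the quality. For
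small $\alpha$ this exceeds $\kappa_*$, and Theorem~\ref{t2} applies. The claim
also gives the last condition in Eq.~(\ref{regular}), since $M/\ell\ge A/2B$.

To complete the proof of regularity, suppose that $\gamma_1C>1$. Then
$\gamma_1C-1\le\nu/2\theta'$. In the sum
$\alpha\sum_k\gamma_k^2C/(1-\gamma_kC)$, the first term is at most
$-{\rm const}\sqrt\alpha$ and the others are $O(\alpha)$. Equation (\ref{rs2})
gives $2\theta<2\theta'\le\gamma_1$, a contradiction.

Finally, we exhibit solutions with $2\theta>\gamma_1$. Take $A=B\to0$, and use
Eqs.~(\ref{param}) and (\ref{rs2}) to define $\theta'$, $C$, $\alpha$ and
$\theta$. The ratio $P(tBX)/P(BX)$ is at most one. It tends to zero uniformly on
$|X|\ge\epsilon$, $t\le1-\epsilon$, for each $\epsilon>0$. Hence $P_1=o(P_0)$,
while $P_0\to0$ and $q\sim2B^2$. We obtain solutions with $m>0$,
\[
\alpha\sim P_0^2/2,\qquad2\theta=\gamma_1\left[1+P_0/2+o(P_0)\right].
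\]
By continuity in $B$, every small $\alpha$ occurs, so $2\theta_c>\gamma_1$.
Theorem~\ref{t3}(ii), applied to solutions with $\theta$ approaching $\theta_c$,
completes (i). Part (ii) is Theorem~\ref{t1} with no RS solution of positive
quality available.
\end{proof}

A network trained on a single concept has only the zero fixed point when
$2\theta>\gamma_1$, since then $\|J\|\to\gamma_1$. The states of
Theorem~\ref{t4}(i) at such thresholds are thus sustained by the feedback through
the other concepts.

\subsection{Larger loads}

Theorems \ref{t1}--\ref{t3} are not restricted to small $\alpha$. To illustrate
their range, take $s=1$ and $\lambda=1$, the graded-response Hopfield model. Then
Eqs.~(\ref{param}) and (\ref{rs2}) give $\alpha$ and $\theta$ in terms of
elementary Gaussian integrals. The following rounded values are not used in any
proof.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
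\hline
$A$&$B$&$\theta$&$\alpha$&$\kappa$&$\kappa_*$\\
\hline
1.10&0.35&0.423&0.027&0.98&0.81\\
1.00&0.50&0.426&0.031&0.94&0.82\\
0.85&0.65&0.425&0.024&0.84&0.80\\
0.80&0.65&0.430&0.020&0.82&0.78\\
1.50&0.70&0.325&0.075&0.966&0.955\\
\hline
\end{tabular}
\end{center}
The first three rows follow the RS branch at $\theta\approx0.425$ around its
turning point in $\alpha$. They indicate that this point, which defines the RS
capacity, lies well above $\kappa_*$. In the fourth row $e_0\approx-0.0676$,
while the concept has energy $\theta-1/2\approx-0.0697$. So Eq.~(\ref{cue}) holds
for the concept itself. The last row shows that Theorem~\ref{t2} still applies at
more than half of the RS capacity $0.138$ of the binary Hopfield model.

\section{Summary and concluding remarks}

The replica-symmetric equations for categorization have been derived here from
the zero-temperature dynamics of a fully connected network of continuous neurons.
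For $2\theta>\nu$ and quality above $\kappa_*$, they are necessary and sufficient
for an overlap and an activity to be sustained from an accessible cue. The reason
is a pair of inequalities, Eqs.~(\ref{one}) and (\ref{two}). A memory of the past
in the reaction field requires the state to be correlated with a second Gaussian
field, and that correlation can come only from the memory itself. Above
$\kappa_*$ the gain around this loop is less than one, so both vanish. For
piecewise linear neurons at small load, this identifies the RS critical threshold
as an exact dynamical transition.

The results have definite limits. The limit $N\to\infty$ is taken first, and
nothing is claimed about fixed points that are not accessible. Below $\kappa_*$ a
remanent overlap is not excluded. The concept itself is shown to be captured only
under condition (\ref{cue}), while the cues used near the phase boundary depend
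on all the stored examples. That the RS boundary lies above $\kappa_*$ is proved
at small load, and only illustrated at larger loads.

It would be interesting to extend Proposition~\ref{p1} up to the AT line, and to
find its analogue in the presence of synaptic noise, which would bring the
three-state network within reach.

\begin{thebibliography}{99}
\bibitem{F90} J. F. Fontanari, J. Phys. (France) {\bf 51}, 2421 (1990).
\bibitem{ETD} R. Erichsen Jr., W. K. Theumann and D. R. C. Dominguez,
\emph{Categorization in fully connected multi-state neural network models},
arXiv:cond-mat/9910009.
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, J. Phys. A {\bf 11}, 983
(1978).
\bibitem{AGS} D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. (N.Y.)
{\bf 173}, 30 (1987).
\bibitem{H84} J. J. Hopfield, Proc. Natl. Acad. Sci. USA {\bf 81}, 3088 (1984).
\bibitem{analog} M. Shiino and T. Fukai, J. Phys. A {\bf 23}, L1009 (1990);
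R. K\"uhn, S. B\"os and J. L. van Hemmen, Phys. Rev. A {\bf 43}, 2084 (1991);
D. Boll\'e, H. Rieger and G. M. Shim, J. Phys. A {\bf 27}, 3411 (1994).
\bibitem{BJS} D. Boll\'e, G. Jongen and G. M. Shim, \emph{Parallel dynamics of
fully connected Q-Ising neural networks}, arXiv:cond-mat/9704089.
\bibitem{bounds} C. M. Newman, Neural Networks {\bf 1}, 223 (1988);
J. Koml\'os and R. Paturi, Neural Networks {\bf 1}, 239 (1988);
J. Feng, M. Shcherbina and B. Tirozzi, arXiv:math-ph/0012038.
\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and
J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{Vil} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and
F. Krzakala, arXiv:2502.20003.
\bibitem{MS} A. Montanari and B. Saeed, arXiv:2602.14969.
\bibitem{CCM} M. Celentano, C. Cheng and A. Montanari, arXiv:2112.07572.
\bibitem{Fan} Z. Fan, J. Ko, B. Loureiro, Y. M. Lu and Y. Shen, arXiv:2504.15558.
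\bibitem{Han} Q. Han, arXiv:2509.11426.
\bibitem{cavity} M. M\'ezard, G. Parisi and M. A. Virasoro, \emph{Spin Glass
Theory and Beyond} (World Scientific, 1987); G. Yang, arXiv:2009.10685;
C. Jones and L. Pesenti, arXiv:2404.07881.
\bibitem{stable} D. Gamarnik, A. Jagannath and A. S. Wein, arXiv:2004.12063;
B. Huang and M. Sellke, arXiv:2501.06427.
\bibitem{Bo} E. Bolthausen, Commun. Math. Phys. {\bf 325}, 333 (2014).
\bibitem{St} M. Stojnic, arXiv:1306.3764.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge
University Press, 2018), Chaps. 2 and 4.
\end{thebibliography}

\end{document}
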